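\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newtheorem{algo}{Algorithm}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}

\newcommand{\E}{\mathrm{E}}
\newcommand{\Prob}{\mathrm{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\ftr}{\overline{\operatorname{tr}}\,}
\newcommand{\He}{\mathrm{He}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\bO}{\mathbf{O}}

\title{Exact limits on testing the number of spikes in a high-dimensional Gaussian Fisher matrix with additive outliers}
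\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Linear spectral statistics of a Fisher matrix have power against spikes too weak to separate from the bulk. This paper determines how much of that power survives when $p^{\gamma}$ observations in one of the two samples are additive outliers of arbitrary size. The data are Gaussian, the dimension $p$ is proportional to and smaller than both sample sizes, and the covariance matrices differ by finitely many spikes of specified sizes. First, we prove that the guaranteed power of affine invariant tests is bounded by a step function of $\gamma$ with jumps at $\frac12,\frac23,\frac34,\ldots$. When $\gamma$ passes $j/(j+1)$, the $j$th Chebyshev component of the log-likelihood ratio is lost. A bound with the same steps holds for all tests. Second, we construct a cleaning procedure, based on exhaustive search, after which the remaining components obey their outlier-free central limit theorem. The two results give the exact asymptotic maximin power of invariant tests for every $\gamma<1$ other than the jump points. Finally, we apply them to window-based change point detection.
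\end{abstract}

\tableofcontents

\section{Introduction}

In the spiked model of \cite{Johnstone}, a few population eigenvalues stand apart from the others, and their number measures the latent dimension of the data. A spike above a phase transition produces an isolated sample eigenvalue. A spike below it does not, but it shifts linear spectral statistics by an amount comparable to their standard deviation.

The best use of this shift is well understood for clean Gaussian data. For one sample, \cite{OMH} found the power envelope against finitely many weak spikes, \cite{Dobriban} found the best linear spectral statistic for a general bulk, and \cite{BM} decomposed the log-likelihood ratio into asymptotically independent components. For two samples with covariance matrices $\Sigma_1$ and $\Sigma_2$, inference rests on the Fisher matrix $S_1S_2^{-1}$. Its extreme eigenvalues were studied in \cite{WY}, and the envelope against one weak spike was obtained in \cite{JO}.

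Wang and Jiang \cite{WJ} test the number of spikes of a Fisher matrix with partial linear spectral statistics. They apply the test to change point detection in data that also contain \emph{additive outliers}, that is, observations to which an unknown vector has been added. Their algorithm deletes suspicious observations and then relies on the central limit theorem (CLT) for clean data. Their simulations contain two large outliers. This raises the question of how many outliers any such method can tolerate, and what is lost beyond that number.

Additive outliers are also known as mean-shift contamination. In one dimension, about $\sqrt n$ of them can be tolerated before the parametric rate is lost \cite{CDRV,KG}. Multivariate mean estimation in this model is treated in \cite{DIKP}, and mean testing under the related oblivious contamination in \cite{CHLLN}. Closest to our setting, \cite{LLY} separates isolated sample eigenvalues caused by a low-rank mean shift from those caused by covariance spikes. To our knowledge, no power envelope below the phase transition has been obtained under such contamination.

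In this paper, we find the envelope for Gaussian data when $\Sigma_1-\Sigma_2$ has finite rank and the first sample contains $k=p^{\gamma+o(1)}$ outliers. Consider testing no spike against one spike $1+\theta$ at level $\alpha$, with $p/n_i\to c_i\in(0,1)$. If $J/(J+1)<\gamma<(J+1)/(J+2)$ for an integer $J\ge0$, then the asymptotic maximin power of affine invariant tests is
\begin{equation}\label{eq:intro}
\Phi\Bigg(\bigg\{\sum_{j>J}\frac{\delta(\theta)^{2j}}{2j}\bigg\}^{1/2}-z_\alpha\Bigg),
\qquad
\delta(\theta)=\frac{\theta\sqrt{c_1+c_2-c_1c_2}}{c_1+c_2+c_2\theta},
\end{equation}
where $z_\alpha=\Phi^{-1}(1-\alpha)$. For $J=0$ this is the envelope of \cite{JO}, so $p^{\gamma}$ outliers with $\gamma<1/2$ cost nothing. After that, the terms of the series disappear one at a time.

The thresholds have a simple interpretation. Up to factors $p^{o(1)}$, the largest effect that $k$ outliers can have without being located is that of $\sqrt k$ spikes of size $\sqrt{k/p}$. These move the $j$th Chebyshev statistic by $\sqrt k\,(k/p)^{j/2}$, which is large exactly when $k\gg p^{j/(j+1)}$. To prove the bound, we must show that no other feature of the data reveals this movement, although the contaminated law is far from contiguous to the clean one. To attain it, we must delete $k$ observations, chosen from the data, with a selection bias of $o(1)$ and without knowing $\Sigma_2$.

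Section~\ref{sec2} formulates the model and states the bound and the matching test. Section~\ref{sec3} treats change point detection, and Section~\ref{sec4} concludes. The appendices contain the proofs.

\section{Testing the number of spikes in the presence of additive outliers}\label{sec2}

\subsection{Model formulation}

We observe two matrices whose columns are the observations,
\[
X=\Sigma_1^{1/2}Z_1+\bO\in\R^{p\times n_1},\qquad Y=\Sigma_2^{1/2}Z_2\in\R^{p\times n_2}.
\]
The Fisher matrix is $S_1S_2^{-1}$, with $S_1=XX^T/n_1$ and $S_2=YY^T/n_2$.

\begin{assumption}\label{as1}
The entries of $Z_1,Z_2$ are independent $\cN(0,1)$ variables, and $\Sigma_2$ is positive definite. The eigenvalues of $\Sigma_1\Sigma_2^{-1}$ are $1+\theta_1,\ldots,1+\theta_M,1,\ldots,1$, where $M$ and the $\theta_i>0$ are fixed. The matrix $\bO$ is deterministic and has at most $k$ nonzero columns.
\end{assumption}

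\begin{assumption}\label{as2}
As $p\to\infty$, $p/n_1\to c_1\in(0,1)$ and $p/n_2\to c_2\in(0,1)$.
\end{assumption}

\begin{assumption}\label{as3}
The bound $k\geq1$ satisfies $\log k/\log p\to\gamma\in[0,1)\setminus\{\frac12,\frac23,\frac34,\ldots\}$.
\end{assumption}

We call the $\theta_i$ the spikes, and we put $J=\lfloor\gamma/(1-\gamma)\rfloor$. The function $\delta$ in \eqref{eq:intro} is increasing and equals $1$ at the phase transition
\[
\bar\theta=\frac{c_2+\sqrt{c_1+c_2-c_1c_2}}{1-c_2}.
\]
For a finite list $\vartheta=(\vartheta_i)$ of spikes, define the sequence $\mu(\vartheta)$ by
\[
\mu_j(\vartheta)=\frac1{\sqrt{2j}}\sum_i\delta(\vartheta_i)^j,\qquad j\geq1 .
\]

\subsection{Test on the number of spikes: the limit on power}

Fix $0\le M_0<M_1$ and positive numbers $\theta_1,\ldots,\theta_{M_1}$. We consider
\begin{equation}\label{eq:H}
\cH_0:\ \text{the spikes are }\theta_1,\ldots,\theta_{M_0}
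\quad\text{vs.}\quad
\cH_1:\ \text{the spikes are }\theta_1,\ldots,\theta_{M_1}.
\end{equation}
Under both hypotheses $\Sigma_2$, the spike directions and $\bO$ are unknown. A test $\phi(X,Y)\in[0,1]$ has \emph{asymptotic level} $\alpha\in(0,1)$ if $\limsup_p\sup_{\cH_0}\E\phi\le\alpha$. Its \emph{guaranteed power} is $\inf_{\cH_1}\E\phi$.

A test is \emph{invariant} if $\phi(AX,AY)=\phi(X,Y)$ for all invertible $A$. An invariant test need not be a function of the Fisher eigenvalues. It may inspect individual observations, delete some of them, and compute Fisher matrices from any subsamples.

Write $\theta^+=(\theta_{M_0+1},\ldots,\theta_{M_1})$ for the additional spikes, and let
\[
\sigma_J^2=\sum_{j>J}\mu_j(\theta^+)^2 .
\]
This is finite exactly when every additional spike is below $\bar\theta$. Let $\sigma_J^*$ be the same quantity with $\delta(\theta)$ replaced by $\theta/\sqrt{c_1}$. The following theorem is proved in Appendix~\ref{appB}.

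\begin{theorem}\label{th1}
For the problem \eqref{eq:H}, suppose that Assumptions~\ref{as1} to \ref{as3} hold and that $\phi$ has asymptotic level $\alpha$.
\begin{enumerate}
\item[(i)] If $\phi$ is invariant, then $\limsup_p\inf_{\cH_1}\E\phi\le\Phi(\sigma_J-z_\alpha)$.
\item[(ii)] For arbitrary $\phi$, even if $\Sigma_2=I$ is known, $\limsup_p\inf_{\cH_1}\E\phi\le\Phi(\sigma^*_J-z_\alpha)$.
\end{enumerate}
\end{theorem}

\subsection{A test that attains the limit}

We first define the statistics, for any data set of dimension $p$ with sample sizes $n_1,n_2$. Put
\[
n=n_1+n_2,\quad a=p/n,\quad b=n_1/n,\quad \lambda_0=a+b-2ab,\quad \kappa=\sqrt{ab(1-a)(1-b)} .
\]
Transform the Fisher eigenvalues $l_i$ to $\lambda_i=n_1l_i/(n_1l_i+n_2)$, $1\le i\le p$. Let $C_j$ be the Chebyshev polynomial with $C_j(\lambda_0+2\kappa\cos t)=2\cos jt$, and let
\[
T_j=\frac1{\sqrt{2j}}\bigg\{\sum_{i=1}^pC_j(\lambda_i)
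-p\int_{\lambda_0-2\kappa}^{\lambda_0+2\kappa}C_j(\lambda)\frac{\sqrt{4\kappa^2-(\lambda-\lambda_0)^2}}{2\pi a\lambda(1-\lambda)}\,d\lambda-\mathbf 1\{j\text{ even}\}\bigg\}.
\]
With no spikes and no outliers, Assumption~\ref{as2} gives
\begin{equation}\label{eq:null}
(T_1,\ldots,T_\ell)\Rightarrow\cN(0,I_\ell)\qquad\text{for every fixed }\ell .
\end{equation}
This is the CLT of \cite{Zheng,BHPZ}, with the mean and covariance in the form computed in \cite{DP}.

The data are cleaned as follows. The search for outliers sees the first sample only through $o(p)$ random linear combinations of its observations, and these combinations are then discarded.

\begin{algo}[Cleaning]\label{alg}
The input is $X$, $Y$, the bound $k$ and a fixed integer $L\geq\max(M,1)$.
\begin{enumerate}
\item Put $m=\lfloor p/\log p\rfloor$ and $\epsilon=\sqrt{k/p}\,\log p$. Draw a uniformly distributed $n_1\times m$ matrix $\Gamma$ with orthonormal columns. Put $W=YY^T$ and
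\[
G=\frac{n_2-p}{p}\,(X\Gamma)^TW^{-1}(X\Gamma).
\]
\item For $S\subset\{1,\ldots,n_1\}$, let $E_S\subset\R^m$ be the span of the rows of $\Gamma$ indexed by $S$. Let $F(K,S)$ be the orthogonal complement of $E_K$ in $E_{K\cup S}$. Call a $k$-set $K$ \emph{admissible} if, for every $k$-set $S$, the compression $G_F$ of $G$ to $F=F(K,S)$ satisfies
\[
\tr G_F\le\dim F+\sqrt k\,\epsilon\qquad\text{and}\qquad\|G_F\|\le1+\epsilon .
\]
Let $\hat K$ be the lexicographically first admissible set, or $\{1,\ldots,k\}$ if there is none.
\item Let $Q$ be an orthonormal basis of the vectors in $\R^{n_1}$ that vanish on $\hat K$ and are orthogonal to the columns of $\Gamma$.
\item Let $H$ be a basis of the vectors in $\R^p$ orthogonal to the columns of $X\Gamma$. Restrict the quadratic forms $XQQ^TX^T$ and $W$ to the column space of $W^{-1}X\Gamma$, and let $H_+$ consist of the $L$ leading generalized eigenvectors of this pair.
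\item Return $[H,H_+]^TXQ$ and $[H,H_+]^TY$.
\end{enumerate}
\end{algo}

The output has dimension $p-m+L$ and sample sizes $n_1-m-k$ and $n_2$. Let $\tilde T_j$ be the statistic $T_j$ computed from it. For fixed $\Gamma$, the map $(X,Y)\mapsto(AX,AY)$ leaves $G$, $\hat K$ and $Q$ unchanged, and multiplies the column space of $[H,H_+]$ by $A^{-T}$. Hence $\tilde T_j$ is invariant. Its CLT is proved in Appendix~\ref{appC}.

\begin{theorem}\label{th2}
Suppose that Assumptions~\ref{as1} to \ref{as3} hold. Then, for every fixed $\ell>J$,
\[
\big(\tilde T_j-\mu_j(\theta_1,\ldots,\theta_M)\big)_{J<j\le\ell}\Rightarrow\cN(0,I_{\ell-J}),
\]
uniformly in $\Sigma_2$, the spike directions and $\bO$.
\end{theorem}

\begin{corollary}\label{cor}
Under Assumptions~\ref{as1} to \ref{as3}, the largest limiting guaranteed power of invariant tests of \eqref{eq:H} with asymptotic level $\alpha$ is $\Phi(\sigma_J-z_\alpha)$.
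\end{corollary}

\begin{proof}
Let $\sigma_{J,\ell}^2=\sum_{J<j\le\ell}\mu_j(\theta^+)^2$, and reject when
\[
\sum_{J<j\le\ell}\mu_j(\theta^+)\big\{\tilde T_j-\mu_j(\theta_1,\ldots,\theta_{M_0})\big\}>z_\alpha\sigma_{J,\ell}.
\]
By Theorem~\ref{th2}, the size tends uniformly to $\alpha$ and the power to $\Phi(\sigma_{J,\ell}-z_\alpha)$. Letting $\ell\to\infty$ slowly enough attains the stated value, and Theorem~\ref{th1}(i) shows that it cannot be exceeded.
\end{proof}

\begin{remark}
The maximin power is nonincreasing in $k$, which has three consequences. At a jump point $\gamma=j/(j+1)$, it lies asymptotically between the two adjacent steps. For every $\gamma<1$, an additional spike above $\bar\theta$ is still detected consistently. If $k\ge p^{1-o(1)}$ and all additional spikes are below $\bar\theta$, no invariant test of asymptotic level $\alpha$ has limiting guaranteed power above $\alpha$, because $\sigma_J\to0$ as $J\to\infty$.
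\end{remark}

\section{Application to change point detection}\label{sec3}

The detector of \cite{WJ} divides a time window into an earlier and a later group and tests whether their Fisher matrix has a spike. Take $Y$ to be the earlier group, assumed clean, and $X$ to be the later group. A finite-rank increase of the covariance between the groups is then the problem \eqref{eq:H} with $M_0=0$.

Theorem~\ref{th1}(i) bounds the guaranteed detection probability of every invariant rule based on the window, whatever its deletion or stopping scheme. The bound remains valid if the earlier group may also be contaminated, since this only enlarges both hypotheses.

\begin{example}
For one spike $\theta<\bar\theta$,
\[
\sigma_J^2=-\frac12\log\{1-\delta(\theta)^2\}-\sum_{j=1}^J\frac{\delta(\theta)^{2j}}{2j}.
\]
Thus the best guaranteed power exceeds $\alpha$ by an amount of exact order $\theta^{J+1}$ as $\theta\to0$. On clean data, a spike shifts the trace statistic used in \cite{WJ} by $\theta/(1-c_2)$, so the one-sided trace test exceeds $\alpha$ by an amount of order $\theta$. Once $\gamma>1/2$, no treatment of the outliers can restore this performance for small $\theta$. By Theorem~\ref{th1}(ii), this holds for noninvariant treatments too.
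\end{example}

Table~\ref{tab} evaluates \eqref{eq:intro} for two groups of length $2p$, the choice made in the simulations of \cite{WJ}. Here $\bar\theta=1+\sqrt3$.

\begin{table}[ht]
\centering
\caption{Asymptotic maximin power of invariant tests for $c_1=c_2=1/2$ and $\alpha=0.05$.}\label{tab}
\smallskip
\begin{tabular}{lcccc}
\toprule
 & $\gamma<\frac12$ & $\frac12<\gamma<\frac23$ & $\frac23<\gamma<\frac34$ & $\frac34<\gamma<\frac45$\\
\midrule
$\theta=1$ & 0.116 & 0.073 & 0.060 & 0.055\\
$\theta=2$ & 0.208 & 0.140 & 0.111 & 0.094\\
$\theta=2.5$ & 0.307 & 0.233 & 0.196 & 0.173\\
\bottomrule
\end{tabular}
\end{table}

\section{Conclusion}\label{sec4}

For a Gaussian Fisher matrix with finitely many spikes, additive outliers in one sample remove the information in the spectrum one Chebyshev component at a time, at $k=p^{1/2},p^{2/3},p^{3/4},\ldots$. Between these thresholds, an invariant test recovers all remaining components in full. We have not determined the power at the thresholds themselves. Algorithm~\ref{alg} needs a clean second sample and an exhaustive search, and we do not know whether the envelope can be attained without them.

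\appendix

\section{A central limit theorem under small noncentrality}\label{appA}

Throughout the appendices, $c$ and $C$ are positive constants independent of $p$. We use standard bounds for Gaussian quadratic forms and for norms of random matrices \cite{Vershynin}. We also use concentration on the rotation group: a $1$-Lipschitz function of a Haar matrix in $SO(p)$ deviates from its mean by more than $t$ with probability at most $2e^{-cpt^2}$ \cite{Meckes}.

\begin{proposition}\label{propA}
Suppose that Assumption~\ref{as2} holds and that the data are $(Z_1+R,Z_2)$, with $R$ deterministic of rank $r=o(p)$. Suppose that the nonzero eigenvalues $\tau_1\ge\cdots\ge\tau_r$ of $RR^T/n_1$ satisfy $\tau_1=O(1)$ and $\sum_i\tau_i=o(\sqrt p)$. Put $\delta_n(\tau)=\kappa\tau/\{a(1+b\tau)\}$. Then, for fixed $\ell$,
\[
\Big(T_j-(2j)^{-1/2}\sum_i\delta_n(\tau_i)^j\Big)_{j\le\ell}\Rightarrow\cN(0,I_\ell).
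\]
\end{proposition}

The function $\delta_n$ is $\delta$ with $c_i$ replaced by $p/n_i$.

\begin{proof}
Let $P$ be the projection of $\R^n$ onto the row space of $[Z_1+R,Z_2]$, and let $D$ be the projection onto the first $n_1$ coordinates. The $\lambda_i$ are the eigenvalues of $PDP$ on the range of $P$. After a left rotation, row $i\le r$ has mean $\sqrt{n_1\tau_i}\,w_i$, where the $w_i$ are orthonormal in the range of $D$, and the other rows are centred. We remove these means one at a time, as in Lindeberg's method. A \emph{hybrid} is a model in which some of them have been removed. A \emph{word} is a product of a fixed number of the indicated projections and their complements.

\emph{Step 1: one row.} Let $x\sim\cN(\nu,I_n)$ be one row. Let $P_0$ project onto the span of the other rows, and put $P_0^\perp=I-P_0$ and $\xi=P_0^\perp x/\|P_0^\perp x\|$. Then $P=P_0+\xi\xi^T$.

Let $\Pi$ be a deterministic projection. The trace of a word in $P,D,\Pi$ differs from that of the same word in $P_0,D,\Pi$ by a fixed polynomial in finitely many forms $\xi^TA_l\xi\in[-1,1]$. Here each $A_l=P_0^\perp A_lP_0^\perp$ is a word in $P_0,D,\Pi$. For a fixed smooth function $\varphi$,
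\begin{equation}\label{eq:row}
\E_x\,\varphi\big((\xi^TA_l\xi)_l\big)=\varphi\bigg(\Big(\frac{\tr A_l+\nu^TA_l\nu}{\tr P_0^\perp+\nu^TP_0^\perp\nu}\Big)_l\bigg)+O(1/p).
\end{equation}
Indeed, $x^TA_lx/n$ and $x^TP_0^\perp x/n$ have variance $O(1/p)$, and the latter has mean at least $1-a$. Expand to first order about the means. The remainder is at most a constant times the squared deviation, by smoothness near the means and by boundedness elsewhere.

\emph{Step 2: traces.} Let $\ftr$ denote the normalized trace for two free projections of traces $a$ and $b$. When all rows are centred, $P$ is Haar distributed, and the Weingarten expansion \cite{CS} gives $\E\tr A=n\,\ftr A+O(1)$ for every word $A$ in $P,D$. If $\Pi\le D$, rotation invariance also gives $\E\tr(\Pi A)=(\tr\Pi/n_1)\,\E\tr(DA)$.

By \eqref{eq:row}, passing to a hybrid changes these expectations by $O(\sum_i\tau_i+r/p)=o(\sqrt p)$. Changing or removing one row changes each trace by $O(1)$, so the variances are $O(p)$ by the Efron--Stein inequality.

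Now let $P_0$ omit row $i$, and let $\Pi=D-\sum_{i'\neq i}w_{i'}w_{i'}^T$. The law of $P_0$ is invariant under rotations of the range of $\Pi$, which contains $w_i$. So for a word $A$ in $P_0,D$, we have $w_i^TAw_i=\tr(\Pi A)/\tr\Pi+O(p^{-1/2})$ in $L^2$. Therefore, uniformly over hybrids,
\begin{equation}\label{eq:traces}
\E\big|n^{-1}\tr A-\ftr A\big|+\E\big|b\,w_i^TAw_i-\ftr(DA)\big|=O(p^{-1/2}).
\end{equation}

\emph{Step 3: the effect of one mean.} We work with formal power series in $u$. The Schur complement formula gives
\[
\frac{\det(I-uPDP)}{\det(I-uP_0DP_0)}=\xi^TA(u)\xi,\qquad A(u)=P_0^\perp\{I-uD(I-uP_0D)^{-1}\}P_0^\perp .
\]
Define $\zeta=\kappa u+O(u^2)$ by $1/u=\lambda_0+\kappa(\zeta+1/\zeta)$. Then
\[
\log(1-u\lambda)=\log(\kappa u/\zeta)-\sum_{j\ge1}C_j(\lambda)\zeta^j/j .
\]
Up to a term that does not involve $x$, the sum $\sum_iC_j(\lambda_i)$ is therefore $-j$ times the coefficient of $\zeta^j$ in $\log\xi^TA(u)\xi$. This coefficient is a polynomial of the kind covered by \eqref{eq:row}.

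Put $\psi=\sum_{l\ge1}u^l\,\ftr(PD)^l$ and $\rho=b+\psi-\psi/u$. Expanding $A(u)$ gives
\[
\ftr A(u)=1-a-u\rho,\qquad \ftr\{DA(u)\}=(1-u)\rho .
\]
The $S$-transform formula for free projections is $u(a+\psi)(b+\psi)=\psi(1+\psi)$. With $t=\psi/(1+\psi)$, it yields
\[
u=\frac{t}{\{a+(1-a)t\}\{b+(1-b)t\}},\qquad \rho=(1-a)\{b+(1-b)t\},\qquad\kappa\zeta=(1-a)(1-b)t .
\]
It follows that $(1-u)\rho/(1-a-u\rho)=b-\kappa\zeta/a$. Substitute the limits from \eqref{eq:traces} into the ratio in \eqref{eq:row}, with $\nu=\sqrt{n_1\tau_i}\,w_i$. The ratio for $A(u)$ becomes
\[
\frac{1-a-u\rho+\tau_i(1-u)\rho}{(1-a)(1+b\tau_i)}=\frac{1-a-u\rho}{1-a}\,\{1-\delta_n(\tau_i)\zeta\}.
\]
At these limiting values, the mean of row $i$ thus adds exactly $\delta_n(\tau_i)^j$ to the sum of $C_j$ over the eigenvalues.

In general, the amount added is a smooth function of $\tau_i$ and of finitely many quantities in \eqref{eq:traces}, and it vanishes identically at $\tau_i=0$. So the substitution causes an error $O(\tau_ip^{-1/2})$ in $L^1$. Now apply \eqref{eq:row} to $\exp(\mathrm i\sum_js_jT_j)$ for fixed real $s_j$. Inserting the mean of row $i$ multiplies the characteristic function by $\exp\{\mathrm i\sum_js_j\delta_n(\tau_i)^j/\sqrt{2j}\}$, up to an additive error $O(\tau_ip^{-1/2}+1/p)$. These errors sum to $o(1)$, and \eqref{eq:null} completes the proof.
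\end{proof}

\begin{corollary}\label{corA}
Let the data be $(\Sigma_1^{1/2}Z_1+R,Z_2)$, where $\Sigma_1$ has spikes $\theta_1,\ldots,\theta_M$ and $R$ is as in Proposition~\ref{propA}. If $\sum_i\tau_i^{J+1}\to0$ for an integer $J\ge0$, then
\[
\big(T_j-\mu_j(\theta_1,\ldots,\theta_M)\big)_{J<j\le\ell}\Rightarrow\cN(0,I_{\ell-J}).
\]
\end{corollary}

\begin{proof}
Write the first sample as $Z+R'$, with $R'=(\Sigma_1-I)^{1/2}Z'+R$ and $Z,Z'$ independent standard Gaussian matrices. Condition on $Z'$. By Weyl's inequalities for singular values, the $M$ largest eigenvalues $\tau_i'$ of $R'R'^T/n_1$ converge in probability to the spikes, and $\tau'_{M+i}\le\tau_i$. Apply Proposition~\ref{propA} to $R'$, using $\delta_n(\tau)\le C\tau$.
\end{proof}

\section{Proof of Theorem \ref{th1}}\label{appB}

We take $\Sigma_2=I$. We may assume that the additional spikes are below $\bar\theta$ in part (i), and below $\sqrt{c_1}$ in part (ii), since otherwise the bound is $1$.

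\subsection{The limit experiment without outliers}

Let $\cP_\vartheta$ be the law of the Fisher eigenvalues for clean data with a list $\vartheta$ of spikes in $(0,\bar\theta)$. We use the following result of \cite{JO}, case SigD. Under Assumption~\ref{as2}, for a single spike $\theta<\bar\theta$,
\begin{equation}\label{eq:JO}
\log\frac{d\cP_\theta}{d\cP_\emptyset}\Rightarrow\cN(-\sigma^2/2,\sigma^2)\ \text{ under }\cP_\emptyset,\qquad\sigma^2=-\tfrac12\log\{1-\delta(\theta)^2\}=\|\mu(\theta)\|^2 .
\end{equation}

\begin{lemma}\label{lemLE}
The experiments $(\cP_\vartheta)_\vartheta$ converge to the Gaussian sequence experiment $(\cN(\mu(\vartheta),I))_\vartheta$.
\end{lemma}

\begin{proof}
Let $T=(T_j)_{j\ge1}$ and $\Lambda_\vartheta(y)=\exp\{\langle\mu(\vartheta),y\rangle-\|\mu(\vartheta)\|^2/2\}$. By Corollary~\ref{corA} with $R=0$, we have $T\Rightarrow\cN(\mu(\vartheta),I)$ under $\cP_\vartheta$. It suffices to prove that $(T,d\cP_\vartheta/d\cP_\emptyset)\Rightarrow(y,\Lambda_\vartheta(y))$ under $\cP_\emptyset$. We use induction on the length of $\vartheta=(\vartheta',\theta)$.

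The pair $(\cP_{\vartheta'},\cP_\vartheta)$ is the image under a Markov kernel of the pair $(\cP_\emptyset,\cP_\theta)$ in dimension $p-|\vartheta'|$. The kernel takes any data set with the given eigenvalues, appends independent rows carrying the spikes $\vartheta'$, and recomputes the eigenvalues. The choice of data set is irrelevant, because the eigenvalues determine the row space up to $O(n_1)\times O(n_2)$, which preserves the law of the new rows.

Kernels do not decrease the Hellinger affinity. So with $\Lambda^{(p)}=d\cP_\vartheta/d\cP_{\vartheta'}$, \eqref{eq:JO} gives
\[
\liminf_p\E_{\vartheta'}\sqrt{\Lambda^{(p)}}\ge e^{-\|\mu(\theta)\|^2/8}.
\]
Let $(y,\Lambda^{(\infty)})$ be a subsequential limit of $(T,\Lambda^{(p)})$ under $\cP_{\vartheta'}$, and put $\Lambda=\Lambda_\vartheta(y)/\Lambda_{\vartheta'}(y)$. Fatou's lemma gives $\E(\Lambda^{(\infty)}\mid y)\le\Lambda$. The square roots are uniformly integrable, so
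\[
e^{-\|\mu(\theta)\|^2/8}\le\E\sqrt{\Lambda^{(\infty)}}\le\E\sqrt{\E(\Lambda^{(\infty)}\mid y)}\le\E\sqrt\Lambda=e^{-\|\mu(\theta)\|^2/8}.
\]
Strict concavity forces $\Lambda^{(\infty)}=\Lambda$. By the induction hypothesis and Le Cam's third lemma, the same identity holds for the limit under $\cP_\emptyset$.
\end{proof}

\subsection{The least favourable outliers}

Suppose that $J\ge1$, so that $\gamma>J/(J+1)\geq1/2$. Choose $\eta>0$ with $J(1-\gamma)+2\eta J<\gamma$, and an integer $q\ge J$ with $\eta(q+1)\ge1/2$. Put
\[
d=\lfloor\sqrt k\rfloor,\qquad r=qd,\qquad w=p^{-\eta}\sqrt{p/k},\qquad\varepsilon=k/(2n_1).
\]
Draw $\bO$ as follows.
\begin{itemize}
\item Form a set $K$ by including each column independently with probability $\varepsilon$, conditioned on $|K|\le k$.
\item Draw $N_1,\ldots,N_q$ independently and uniformly from $\{0,\ldots,d-1\}$.
\item Reserve $r$ rows, in $q$ groups of $d$. In the first $N_l$ rows of group $l$, put $\pm\sqrt{lw}$ in each column of $K$, with independent fair signs. All other entries are zero.
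\end{itemize}
Place the $M_0$ common spikes on $M_0$ further rows. For a list $\vartheta$, let $\beta_p(\vartheta)$ be the rejection probability of $\phi$ when the spikes $\vartheta$ are placed on yet other rows.

\begin{lemma}\label{lemKey}
Let $\phi$ be invariant under orthogonal matrices $A$, and fix $\vartheta$. For $s\ge0$ in a fixed neighbourhood of $0$, we have $\beta_p(\vartheta,s)=\sum_{j\ge0}f_js^j$ with $|f_j|\le C^j$. Moreover, $f_j\to0$ for $1\le j\le J$.
\end{lemma}

\begin{proof}
Integrate out $Y$ and the rows carrying the common spikes or $\vartheta$. Then $\phi$ is an orthogonally invariant function of the remaining $p_1=p-O(1)$ rows of $X$. Denote this block again by $X$ and its columns by $x_t$. Of its rows, $p_2=p_1-r$ are unreserved. Expectations below refer to the model in which these are pure noise. Let $z$ be one of them.

\emph{Step 1: Hermite expansion.} Let $u_t$ be independent copies of a symmetric variable $u$. Adding $\sqrt s\,u_t$ to $z_t$, for $t$ in a set $B$, multiplies the density by
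\[
\prod_{t\in B}\ \sum_{i\ge0}\frac{s^i\,\E u^{2i}}{(2i)!}\He_{2i}(z_t).
\]
With $u$ standard Gaussian and $B=\{1,\ldots,n_1\}$, the rejection probability is $\beta_p(\vartheta,s)$. With $u$ a fair sign and $B=K$, call it $g(s)=\sum_jg_js^j$.

By invariance, we may replace $z_t$ by $v^Tx_t$ and average over a uniform unit vector $v$ in the unreserved coordinates. Given $K$, the averaged terms with different exponent vectors $(i_t)$ are orthogonal. If $\sum_ti_t=j$, the coefficient of $s^j$ in such a term has squared norm
\begin{equation}\label{eq:norm}
\frac{(2j-1)!!}{p_2(p_2+2)\cdots(p_2+2j-2)}\ \prod_t\frac{(\E u^{2i_t})^2}{(2i_t)!}.
\end{equation}
Here the first factor is $\E(v^Tv')^{2j}$ for an independent copy $v'$. The sum of the second factor over $(i_t)$ is $n_1(n_1+2)\cdots(n_1+2j-2)/(2^jj!)$ in the Gaussian case, and at most $k^j/(2^jj!)$ in the sign case. Hence
\[
|f_j|\le(n_1/p_2)^{j/2},\qquad|g_j|\le(k/p_2)^{j/2}.
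\]

Fix $1\le j\le J$. Let $S$ range over $j$-sets of columns, and put $h_S=\prod_{t\in S}\{\He_2(z_t)/2\}$. The quantity \eqref{eq:norm} is $O(p^{-j})$. There are $O(|B|^{j-1})$ exponent vectors with some $i_t\ge2$, and $O(kp^{j-1})$ sets $S$ that meet $K$. Therefore
\begin{equation}\label{eq:fg}
f_j=\E\Big(\phi\sum_{S\subset K^c}h_S\Big)+o(1),\qquad g_j=\E\Big(\phi\sum_{S\subset K}h_S\Big)+O\big(k^{(j-1)/2}p^{-j/2}\big).
\end{equation}
The last error is $o(\varepsilon^j)$, because $k^{j+1}/p^j\to\infty$.

\emph{Step 2: one more row of outliers is invisible.} Up to a permutation of the rows, the model defining $g(lw)$ replaces $N_l$ by $N_l+1$. So $|g(lw)-g(0)|\le1/d$ for $l=1,\ldots,q$. The terms of degree above $q$ contribute $O(p^{-\eta(q+1)})=O(1/d)$ to $g(lw)$. Inverting a fixed Vandermonde matrix gives $g_jw^j=O(1/d)$. By the choice of $\eta$,
\begin{equation}\label{eq:gsmall}
\varepsilon^{-j}g_j=O\big(p^{\eta j}(p/k)^{j/2}k^{-1/2}\big)\to0 .
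\end{equation}

\emph{Step 3: moving $S$ out of $K$.} We use a discrete form of Mecke's formula. If $K_0\cap S=\emptyset$ and $|K_0|\le k-j$, then
\[
\Prob(K=K_0\cup S)=\{\varepsilon/(1-\varepsilon)\}^j\,\Prob(K=K_0).
\]
Given $N=(N_l)$, let $\mathbf o$ denote a random outlier column. Making column $t$ an outlier multiplies the density by $\omega(x_t)=\E_{\mathbf o}\exp(\mathbf o^Tx_t-\|\mathbf o\|^2/2)$. Thus
\[
\E\Big(\phi\sum_{S\subset K}h_S\Big)=\Big(\frac{\varepsilon}{1-\varepsilon}\Big)^j\,\E\Big(\phi\,\mathbf 1\{|K|\le k-j\}\sum_{S\subset K^c}h_S\prod_{t\in S}\omega(x_t)\Big).
\]
We have $\Prob(|K|>k-j)\to0$, and $\E(\phi\sum_{S\subset K^c}h_S\mid K)$ is bounded by Step 1. In view of \eqref{eq:fg} and \eqref{eq:gsmall}, it remains to show that, uniformly in $K$ and $N$,
\begin{equation}\label{eq:goal}
\E\Big(\phi\sum_{S\subset K^c}\xi_S\ \Big|\ K,N\Big)\to0,\qquad\xi_S=h_S\Big\{\prod_{t\in S}\omega(x_t)-1\Big\}.
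\end{equation}

\emph{Step 4: two posterior draws.} Fix $K$ and $N$, and apply a Haar rotation to all $p_1$ rows. The reserved coordinates become a uniform $p_1\times r$ frame $V$, and $z_t=v^Tx_t$ with $v$ a uniform unit vector orthogonal to $V$. The outlier block is $VAU$, where $U$ is an $r\times|K|$ sign matrix and $A$ is diagonal with $\|A\|^2\le qw$.

Let $(V,v,U)$ and $(V',v',U')$ be independent draws from the posterior given the columns $X_K$. This device is standard in spin glass theory; see \cite{EKJ} for its use in spiked models. The columns outside $K$ are pure noise and are independent of both draws. Since $v$ is orthogonal to $V$, the variable $\xi_S$ has mean zero in each $x_t$ with $t\in S$. The square of the expectation in \eqref{eq:goal} is therefore at most
\[
\E\Big\{\sum_S\E(\xi_S\mid X)\Big\}^2=\sum_S\E(\xi_S\xi'_S)\le n_1^j\,\E\{\chi^j-(\varrho^2/2)^j\}.
\]
Here $\varrho=v^Tv'$ and, for a standard Gaussian vector $x$,
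\begin{align*}
\chi&=\tfrac14\E_x\{\omega(x)\omega'(x)\He_2(v^Tx)\He_2(v'^Tx)\}\\
&=\tfrac14\E_{\mathbf o,\mathbf o'}\Big[e^{\mathbf o^T\mathbf o'}\big\{2\varrho^2+4\varrho(v^T\mathbf o')(v'^T\mathbf o)+(v^T\mathbf o')^2(v'^T\mathbf o)^2\big\}\Big].
\end{align*}
The columns $\mathbf o,\mathbf o'$ are formed from $VA$ and $V'A$ with fresh signs. The second line follows by applying $\partial_s^2\partial_{s'}^2$ at zero to $\exp\{(\mathbf o+sv)^T(\mathbf o'+s'v')\}$. The same formula with $\mathbf o=0$ or $\mathbf o'=0$ gives $\varrho^2/2$, which accounts for the other three terms of $\xi_S\xi_S'$.

Let $\cE=\{\|V^TV'\|_F^2\le C_0k/p\}$ for a large constant $C_0$, and put $\Omega=AV^TV'A$. On $\cE$, we have $\|\Omega\|_F=O(p^{-\eta})$. For each fixed real $s$, comparison of signs with Gaussians gives
\[
\E_{\mathbf o,\mathbf o'}\, e^{s\,\mathbf o^T\mathbf o'}\le\det(I-s^2\Omega^T\Omega)^{-1/2}\to1 .
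\]
Hence $e^{\mathbf o^T\mathbf o'}-1$ tends to zero in every moment.

Given $V$ and $V'$, the vectors $v,v'$ are independent and uniform on their spheres. Also $\|\mathbf o\|^2\le rqw=O(p^{1/2-\eta})$. So, in every moment, $\varrho=O(p^{-1/2})$, while $v^T\mathbf o'$ and $v'^T\mathbf o$ are $o(p^{-1/4})$. By H\"older's inequality, $\chi-\varrho^2/2=o(1/p)$ in every moment, uniformly on $\cE$. Thus $\cE$ contributes $o(p^{-j})$ to $\E\{\chi^j-(\varrho^2/2)^j\}$.

Off $\cE$ we have $|\chi|\le e^{C\sqrt p}$. Since $k/\sqrt p\to\infty$, \eqref{eq:goal} will follow from $\Prob(\cE^c)\le3e^{-k}$.

\emph{Step 5: the two draws have small overlap.} Let $\mathcal L_{V,U}$ be the likelihood ratio of $X_K$ given $(V,U)$ against pure noise, and let $\mathcal L$ be its prior mean. Relative to pure noise and two independent prior draws, the joint law of $X_K$ and the posterior draws has density $\mathcal L_{V,U}\mathcal L_{V',U'}/\mathcal L$. The events $\{\mathcal L<e^{-k}\}$ and $\{\|U'\|^2>Ck\}$ each have probability at most $e^{-k}$.

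On their complement, integrating $\mathcal L_{V,U}\mathcal L_{V',U'}$ over the noise gives $\exp\tr(U^T\Omega U')$. The mean of this over $U$ is at most $\exp(\|\Omega U'\|_F^2/2)$. As $kw^2=p^{1-2\eta}$,
\[
\Prob(\cE^c)\le2e^{-k}+e^k\,\E_{\rm prior}\big[\mathbf 1_{\cE^c}\exp\{Cp^{1-2\eta}\|V^TV'\|_F^2\}\big].
\]
Under the prior, $\|V^TV'\|_F$ is a $1$-Lipschitz function of $V$ with second moment $r^2/p_1=O(k/p)$. Concentration gives $\E_{\rm prior}\exp\{cp\|V^TV'\|_F^2\}\le e^{Ck}$. For large $p$, the expectation in the display is thus at most $e^{Ck-cC_0k/2}$. This is below $e^{-2k}$ when $C_0$ is large.
\end{proof}

\subsection{Completion of the proof}

\emph{Part (i).} Use the outliers above if $J\ge1$, and $\bO=0$ if $J=0$. Since $\beta_p(\emptyset)$ and $\beta_p(\theta^+)$ are averages over $\cH_0$ and $\cH_1$,
\[
\limsup_p\beta_p(\emptyset)\le\alpha,\qquad\inf_{\cH_1}\E\phi\le\beta_p(\theta^+).
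\]
Integrate out, in both samples, the reserved rows and the rows with the common spikes. This leaves an invariant test on clean data of dimension $p-o(p)$. After averaging over $O(n_1)\times O(n_2)$, it is a function of the Fisher eigenvalues, with power function $\beta_p$.

From any subsequence, extract a further one along which $\beta_p(\vartheta)$ converges for all lists in $(0,\bar\theta)$ whose entries are rational or belong to $\theta^+$. A pointwise limit of power functions is a power function in the dominated limit experiment \cite[Theorem 15.1]{vdV}. By Lemma~\ref{lemLE}, there is thus a test $\phi_\infty$ such that
\[
\beta_p(\vartheta)\to\Psi(\mu(\vartheta)),\qquad\Psi(\mu)=\E\,\phi_\infty(y+\mu),\quad y\sim\cN(0,I).
\]
The function $\Psi$ is entire on the square-summable sequences. Its derivatives at $0$ are the Hermite coefficients of $\phi_\infty$.

We claim that $\phi_\infty$ does not depend on $y_1,\ldots,y_J$. By Lemma~\ref{lemKey} and Vitali's theorem,
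\[
\Psi(\mu(\vartheta)+\mu(s))-\Psi(\mu(\vartheta))=O(s^{J+1})\qquad(s\to0).
\]
Let $j\le J$, and suppose that $\phi_\infty$ does not depend on $y_1,\ldots,y_{j-1}$. The left side is then
\[
\partial_j\Psi(\mu(\vartheta))\,\delta(s)^j/\sqrt{2j}+O(s^{j+1}).
\]
So $\partial_j\Psi(\mu(\vartheta))=0$, first for rational lists and then for all lists by continuity.

Expand this identity in the variables $\delta(\vartheta_1),\ldots,\delta(\vartheta_e)$. Each $\mu_l(\vartheta)$ is a multiple of their $l$th power sum, and the products of power sums of total degree $e$ are linearly independent in $e$ variables. As $e$ is arbitrary, every derivative of $\partial_j\Psi$ at $0$ vanishes. Hence all Hermite coefficients of $\phi_\infty$ that involve $y_j$ are zero. The claim follows by induction.

Since $\Psi(0)\le\alpha$, the Neyman--Pearson lemma for $(y_j)_{j>J}$ gives $\Psi(\mu(\theta^+))\le\Phi(\sigma_J-z_\alpha)$.

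\emph{Part (ii).} Averaging $\phi$ over orthogonal $A$ neither increases its maximal size nor decreases its guaranteed power. Lemma~\ref{lemKey} then applies. After integrating out $Y$ as well, $\beta_p$ is the power function of a test based on the eigenvalues of one sample covariance matrix.

By \cite[Theorem 3]{OMH}, for lists with entries below $\sqrt{c_1}$, the log-likelihood ratios of these eigenvalues converge jointly to a Gaussian process. Its covariance is $-\frac12\sum_{i,i'}\log(1-\vartheta_i\vartheta'_{i'}/c_1)$ and its mean is minus half its variance. This is Lemma~\ref{lemLE} with $\delta(\theta)=\theta/\sqrt{c_1}$, and the rest of the argument is unchanged. \qed

\section{Proof of Theorem \ref{th2}}\label{appC}

By invariance, take $\Sigma_2=I$, and write $\Sigma_1=I+\Delta$. Uniformity follows by arguing along an arbitrary sequence of the parameters $\Delta$ and $\bO$.

\subsection{The outliers that survive}

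\begin{lemma}\label{lemClean}
Let $\bO'$ be $\bO$ with the columns in $\hat K$ set to zero. With probability tending to one,
\[
\|\bO'\|^2/n_1\le C\sqrt{k/p}\,\log^2p,\qquad\|\bO'\|_F^2/n_1\le C(k/\sqrt p)\log^2p .
\]
\end{lemma}

\begin{proof}
The matrix $\Theta=(n_2-p)W^{-1}$ has Haar eigenvectors. With probability tending to one, $\|\Theta\|\le C$ and $|\tr\Theta/p-1|\le p^{-1/2}$. Condition on such eigenvalues and on $\Gamma$.

Let $F\subset\R^m$ be a fixed subspace of dimension $l\in[1,k]$, with projection $P_F$, and put $e=\|\bO\Gamma P_F\|_F^2/p$. For $k\le t\le p$, with probability at least $1-C\exp(-t)$,
\begin{equation}\label{eq:conc}
|\tr G_F-l-e|\le C\sqrt{t/p}\,(\sqrt l+e).
\end{equation}
To see this, write $\tr G_F=\tr(\Theta N)$ with $N=X\Gamma P_F\Gamma^TX^T/p$. Gaussian concentration gives the bound \eqref{eq:conc} for $|\tr N-l-e|$, and also gives $\|N\|_F\le C(\sqrt l+e)$. Given $N$, the variable $\tr(\Theta N)$ has mean $\tr\Theta\,\tr N/p$ and is a $C\|N\|_F$-Lipschitz function of the eigenvectors of $\Theta$. Concentration on $SO(p)$ now proves \eqref{eq:conc}.

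Take $t=C'k\log p$ with $C'$ large, so that $\sqrt{t/p}=o(\epsilon)$. By a union bound, \eqref{eq:conc} holds simultaneously, for all $k$-sets $K$ and $S$, on the following subspaces:
\begin{itemize}
\item the space $F=F(K,S)$;
\item the lines through a $1/4$-net of its unit sphere, of size at most $9^k$;
\item the line through a leading right singular vector of $\bO\Gamma P_F$.
\end{itemize}

Let $K_*$ be a $k$-set containing all outliers. The rows of $\bO\Gamma$ lie in $E_{K_*}$, so $e=0$ on every $F(K_*,S)$. Hence $K_*$ is admissible, and therefore so is $\hat K$. For $F=F(\hat K,K_*)$, admissibility and \eqref{eq:conc} give
\begin{equation}\label{eq:res}
\|\bO\Gamma P_F\|_F^2\le2p\sqrt k\,\epsilon,\qquad\|\bO\Gamma P_F\|^2\le2p\,\epsilon .
\end{equation}

Since $m/(k\log p)\to\infty$, the restricted isometry property \cite{BDDW} holds with probability tending to one: $\|\Gamma^Ty\|^2\ge m\|y\|^2/(2n_1)$ for all $y$ with at most $2k$ nonzero entries. Also $\bO\Gamma P_F=\bO\Gamma(I-P_{E_{\hat K}})$. So for every $v\in\R^p$,
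\[
\|P_F\Gamma^T\bO^Tv\|^2=\min_{\operatorname{supp}y\subset\hat K}\|\Gamma^T(\bO^Tv-y)\|^2\ge\frac m{2n_1}\|\bO'^Tv\|^2 .
\]
Together with \eqref{eq:res}, this proves the lemma.
\end{proof}

On the event of the lemma, the eigenvalues $\tau_i$ of $\bO'\bO'^T/n_1$ satisfy
\begin{equation}\label{eq:tau}
\sum_i\tau_i=o(\sqrt p),\qquad\sum_i\tau_i^{J+1}\le C\,\frac{k^{(J+2)/2}}{p^{(J+1)/2}}\,(\log p)^{2J+2}\to0,
\end{equation}
because $\gamma<(J+1)/(J+2)$. At most $k=o(p)$ of them are nonzero.

\subsection{The law of the output}

\emph{Step 1: decoupling from the selection.} Take $H$ orthonormal, and let $V$ be an orthonormal basis of the column space of $X\Gamma$. Write $W$ in blocks $W_{ij}$ with respect to $[V,H]$, and put
\[
W_{11\cdot2}=W_{11}-W_{12}W_{22}^{-1}W_{21}=(V^TW^{-1}V)^{-1}.
\]
Then $G$, $\hat K$, $Q$, $V$ and $H$ are measurable with respect to $\mathcal F=\sigma(\Gamma,X\Gamma,W_{11\cdot2})$. The columns of $Q$ are orthogonal to those of $\Gamma$ and vanish on $\hat K$. So, given $\mathcal F$, we may write
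\[
XQ=Z+\Delta^{1/2}Z'+\bO'Q,
\]
where $Z,Z'$ are standard Gaussian matrices, independent of each other and of $Y$.

For the second sample, the Wishart block decomposition \cite[Theorem 3.2.10]{Muirhead} gives
\[
V^TY=B\,H^TY+W_{11\cdot2}^{1/2}\,\Upsilon,\qquad B=W_{12}W_{22}^{-1}.
\]
Given $\Gamma$, $X$ and $H^TY$, the matrices $B$, $W_{11\cdot2}$ and $\Upsilon$ are independent. The rows of $B$ are independent $\cN(0,W_{22}^{-1})$ vectors. The matrix $W_{11\cdot2}$ is standard Wishart with $n_2-p+m$ degrees of freedom. The rows of $\Upsilon$ form a uniform frame orthogonal to the rows of $H^TY$. As $m=o(p)$,
\begin{equation}\label{eq:W}
\|W_{11\cdot2}/(n_2-p+m)-I\|=o_P(1).
\end{equation}
Replace $W_{11\cdot2}$ in this decomposition by an independent copy. We obtain a standard Gaussian matrix $\tilde Y$, independent of $\mathcal F$, $Z$ and $Z'$, with
\[
H^T\tilde Y=H^TY,\qquad\|\tilde Y-Y\|=o_P(\sqrt p).
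\]

\emph{Step 2: an oracle output.} Choose an $\mathcal F$-measurable $m\times L$ orthonormal frame $U_*$ whose range contains that of $V^T\Delta$. The range of $[H,VU_*]$ then contains the range of $\Delta$. Consider the data
\[
[H,VU_*]^TXQ,\qquad[H,VU_*]^T\tilde Y .
\]
Given $\mathcal F$, they follow the model of Corollary~\ref{corA}, with exactly the spikes $\theta_1,\ldots,\theta_M$ and with $R=[H,VU_*]^T\bO'Q$. By \eqref{eq:tau}, their statistics have the limit claimed in Theorem~\ref{th2}. It remains to show that $\tilde T_j$ differs from the oracle statistic by $o_P(1)$.

\emph{Step 3: the vectors $H_+$ recover the spike directions.} The column space of $W^{-1}X\Gamma$ has the basis $N=V-HB^T$, and $N^TWN=W_{11\cdot2}$. Moreover,
\[
N^TXQ=V^T\Delta^{1/2}Z'+V^T\bO'Q+(V^TZ-BH^TXQ).
\]
The second term has norm $o_P(\sqrt p)$. Given $\mathcal F$, $Z'$, $H^TZ$ and $H^TY$, the third term has $m=o(p)$ independent centred Gaussian rows, with a common covariance of norm $O_P(1)$. Hence, for a scalar $s_p=O_P(1)$,
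\begin{equation}\label{eq:pencil}
\big\|N^TXQQ^TX^TN/n_1-s_pI-V^T\Delta V\big\|=o_P(1).
\end{equation}

Write the range of $H_+$ as that of $N\hat U$, with $\hat U$ an $m\times L$ orthonormal frame. Then $[H,H_+]$ has the same range as $[H,V\hat U]$. The matrix $V^T\Delta V$ is nonnegative definite of rank at most $L$. By \eqref{eq:W} and \eqref{eq:pencil}, it is therefore $o_P(1)$ on the orthogonal complement of $\hat U$. Thus
\[
\Delta^{1/2}V\hat U\hat U^TV^T\Delta^{1/2}=\Delta^{1/2}VU_*U_*^TV^T\Delta^{1/2}+o_P(1).
\]
Both $\Delta^{1/2}V\hat U$ and $\Delta^{1/2}VU_*$ can be viewed as bounded $M\times L$ matrices. Two such matrices with the same product $AA^T$ differ by an orthogonal factor on the right. By compactness, we may therefore choose the basis $\hat U$ of its range so that
\begin{equation}\label{eq:align}
\|\Delta^{1/2}V(\hat U-U_*)\|=o_P(1).
\end{equation}

\emph{Step 4: comparison of the last $L$ rows.} The actual and oracle pooled data share the rows $H^T[XQ,Y]$. Let $P_0$ project onto their span, and let $D$ project onto the coordinates of the first sample. The remaining $L$ rows have the form
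\[
\mathcal R=U^T\big(\Xi+V^T\Delta^{1/2}[Z',0]\big)+o_P(\sqrt p),\qquad\Xi=V^T[Z,\tilde Y],
\]
with $U=\hat U$ or $U=U_*$, and with the error measured in operator norm.

Given $\mathcal F$, the matrix $\Xi$ is standard Gaussian with $o(p)$ rows, and it is independent of $P_0$ and $Z'$. So for each word $A$ in $P_0,D$,
\[
\|\Xi A\Xi^T-(\tr A)I\|=o_P(p),\qquad\|\Xi A[Z',0]^T\Delta^{1/2}\|=o_P(p).
\]
These are operator norm bounds, so they apply to the data-dependent frame $\hat U$. With \eqref{eq:align}, they show that the $L\times L$ matrices $\mathcal RA\mathcal R^T/p$ of the two data sets are $O_P(1)$ and differ by $o_P(1)$. They also show that $(\mathcal RP_0^\perp\mathcal R^T/p)^{-1}=O_P(1)$.

The projection onto the full row space is
\[
P_0+P_0^\perp\mathcal R^T(\mathcal RP_0^\perp\mathcal R^T)^{-1}\mathcal RP_0^\perp .
\]
Hence each $T_j$ is a function of $P_0$, plus a polynomial with bounded coefficients in the entries of finitely many of these $L\times L$ matrices and of this inverse. The actual and oracle statistics therefore differ by $o_P(1)$. \qed

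\end{document}
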